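# A Second-Moment Proof of the Gap-Based Lower Bound for Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the lower bound of Truong and Scarlett on the expected number of arm pulls for best-arm identification with Bernoulli rewards. The original proof rests on a lengthy pointwise estimate of a likelihood ratio, and the shorter divergence-based proof rests on a decomposition of KL divergence at a stopping time. We show that one application of the Cauchy–Schwarz inequality to a finite sum, followed by Markov's inequality, suffices. The argument covers the full parameter range of the theorem and improves its constant.

**Keywords:** best-arm identification; multi-armed bandits; sample complexity lower bounds; Cauchy–Schwarz inequality

## 1. Introduction

In best-arm identification, an agent samples adaptively from several unknown distributions (arms) until it can name one whose mean is nearly the largest. Mannor and Tsitsiklis [1] bounded the required number of samples from below in terms of the gaps between the means, using an explicit change of measure. Kaufmann et al. [2] obtained a stronger bound from a general inequality for KL divergence, whose proof was streamlined by Garivier et al. [3]. Truong and Scarlett [4] then showed that the method of [1] can be refined to match [2] up to constant factors in many cases.

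The purpose of this paper is to prove the main theorem of [4] more simply than either approach does. The event that an algorithm rejects an arm after at most $n$ pulls depends on that arm only through its first $n$ rewards. For these $n$ coin flips, the second moment of the likelihood ratio factorizes, and each factor is exactly one plus the normalized squared gap appearing in the theorem. Thus, no stopped likelihood ratio, concentration inequality, or KL divergence is needed.

Section 2 states the result and relates it to earlier work, and Section 3 contains the entire proof.

## 2. Overview of Results

### 2.1. Problem Setup

We work in the setting of [4]:

- An instance is a vector $\mathbf p=(p_1,\dots,p_M)$ of means. The $s$-th pull of arm $l\in[M]$ reveals $X_l^{(s)}\sim\mathrm{Bernoulli}(p_l)$. The rewards and the internal randomness of the algorithm (if any) are mutually independent.
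- The algorithm chooses arms adaptively. It pulls arm $l$ a total of $T_l$ times, and if $T=\sum_l T_l$ is finite, it outputs an arm $\hat l$.
- Let $p_*=\max_l p_l$ and $\Delta_l=p_*-p_l$. The $\varepsilon$-optimal arms form the set $\mathcal M(\mathbf p,\varepsilon)=\{l:\Delta_l<\varepsilon\}$, and the remaining arms form the set $\mathcal N(\mathbf p,\varepsilon)$.
- The algorithm is $(\varepsilon,\delta)$-PAC if, on every instance, the probability that it stops and outputs an arm that is not $\varepsilon$-optimal is at most $\delta$.

Logarithms are natural. We write $q=p_*+\varepsilon$ and

$$
H(\mathbf p,\varepsilon)=q(1-q)\left[\frac{|\mathcal M(\mathbf p,\varepsilon)|-1}{4\varepsilon^2}+\sum_{l\in\mathcal N(\mathbf p,\varepsilon)}\frac{1}{(\varepsilon+\Delta_l)^2}\right]. \tag{1}
$$

### 2.2. Existing Lower Bounds

The bound of [1] is, up to a prefactor, a sum of inverse squared gaps times $\log\frac1{8\delta}$. It requires very small $\delta$ and omits arms whose means are far below $p_*$. Truong and Scarlett [4] obtained a bound proportional to $H(\mathbf p,\varepsilon)$ for all $\delta<1/4$, which is (4) below.

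The simplest earlier route to (4) that we know of starts from [2] (Lemma 1). If $\mathbf p'$ is obtained from $\mathbf p$ by changing $p_l$ to $q$, and the algorithm stops almost surely, then every event $E$ determined at the stopping time satisfies

$$
\mathbb E_{\mathbf p}[T_l]\,\mathrm{KL}(p_l,q)\ \ge\ \mathrm{KL}\big(\mathbb P_{\mathbf p}[E],\mathbb P_{\mathbf p'}[E]\big), \tag{2}
$$

where $\mathrm{KL}$ is the binary KL divergence. Both sides are then estimated to obtain a bound in terms of gaps. More recently, Degenne and Serré [5] derived (2) from a general Wald inequality for e-variables, and Balsubramani [6] quantified the loss in each step of the divergence-based argument and extended its decomposition to powers of the likelihood ratio.

### 2.3. Our Result and Discussion

The lower bound (4) in the following statement is Theorem 1 of [4], with the same hypotheses and constants. The proof passes through the stronger bound (3).

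**Theorem 1.** *Let $\mathbf p\in(0,1)^M$, $0<\varepsilon<1-p_*$, and $0<\delta<\delta_0<1/4$. Then every $(\varepsilon,\delta)$-PAC algorithm satisfies*

$$
\mathbb E_{\mathbf p}[T]\ \ge\ \gamma_0\,H(\mathbf p,\varepsilon)\log\frac1{2\theta}, \tag{3}
$$

*and consequently*

$$
\mathbb E_{\mathbf p}[T]\ \ge\ \frac{2\gamma_0}{7(\xi+1)}\,H(\mathbf p,\varepsilon)\log\frac{1+4\delta_0}{4\delta}, \tag{4}
$$

*where*

$$
\gamma_0=\frac{1-4\delta_0}{8},\qquad \theta=\frac{2\delta}{1-4\gamma_0}=\frac{4\delta}{1+4\delta_0}, \tag{5}
$$

*and $\xi$ is the positive root of*

$$
7\gamma_0\xi^2\log\frac1\theta=3(\xi+1). \tag{6}
$$

The individual ideas in the proof have earlier sources. The alternative instances, the event that an arm is rejected after few pulls, and the exclusion of one exceptional arm come from [1]. Changing measure on an event with few pulls goes back at least to Lai and Robbins [7]. Tail bounds on sample counts were converted into expectation bounds by Simchowitz et al. [8], who also work with a limited number of samples from an arm, and by Degenne and Koolen [9].

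Applying Cauchy–Schwarz with the second moment of a likelihood ratio is the device behind the Chapman–Robbins bound [10] and the constrained risk inequality of Brown and Low [11] (see also [12]). Our contribution is the observation that this device, applied to the first $n$ rewards of one arm, gives Theorem 1 in full. We are not aware of an earlier proof along these lines. Appendix A compares it with the existing proofs.

## 3. Proof of Theorem 1

### Step 1: Comparing Two Instances

For each arm $l$, define

$$
d_l=\frac{(\varepsilon+\Delta_l)^2}{q(1-q)}=\frac{(q-p_l)^2}{q(1-q)}=\frac{p_l^2}{q}+\frac{(1-p_l)^2}{1-q}-1. \tag{7}
$$

**Lemma 1.** *For every arm $l$ and every $t\ge0$, the event $S=\{T<\infty,\ \hat l\ne l,\ d_lT_l\le t\}$ satisfies $\mathbb P_{\mathbf p}[S]\le\sqrt{\delta e^t}$.*

**Proof.** Let $\mathbf p'$ be $\mathbf p$ with $p_l$ replaced by $q$. Arm $l$ is the only $\varepsilon$-optimal arm of $\mathbf p'$, so $\mathbb P_{\mathbf p'}[S]\le\delta$.

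Let $n=\lfloor t/d_l\rfloor$. The event $S$ does not depend on the rewards $X_l^{(s)}$ with $s>n$, because it fails as soon as the algorithm requests one of them. For $x\in\{0,1\}^n$, let $f(x)\in[0,1]$ be the probability of $S$ given that the first $n$ rewards of arm $l$ equal $x$. This probability is taken only over the other arms and the internal randomness, so $f$ is the same for both instances.

Let $P$ and $Q$ be the mass functions of these $n$ rewards under $\mathbf p$ and $\mathbf p'$, respectively. By the Cauchy–Schwarz inequality,

$$
\mathbb P_{\mathbf p}[S]^2=\Big(\sum_xP(x)f(x)\Big)^2
\le\Big(\sum_xQ(x)f(x)^2\Big)\Big(\sum_x\frac{P(x)^2}{Q(x)}\Big). \tag{8}
$$

Since $f^2\le f$, the first factor is at most $\mathbb P_{\mathbf p'}[S]\le\delta$. The second factorizes over the $n$ coordinates, and by (7) it equals $(1+d_l)^n\le e^{t}$. □

### Step 2: Bounding the Number of Pulls of One Arm

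We may assume that $T<\infty$ almost surely under $\mathbf p$, since otherwise $\mathbb E_{\mathbf p}[T]=\infty$. Set $t=\log\frac1{2\theta}$. From (5) and $4\delta<1-8\gamma_0$, we have

$$
t\ge1-2\theta>\frac{4\gamma_0}{1-4\gamma_0}>\gamma_0>0
\qquad\text{and}\qquad
\delta e^t=\tfrac14-\gamma_0\le\big(\tfrac12-\gamma_0\big)^2. \tag{9}
$$

For any arm with $\mathbb P_{\mathbf p}[\hat l=l]\le\frac12$, Markov's inequality and Lemma 1 therefore give

$$
\frac{d_l\,\mathbb E_{\mathbf p}[T_l]}{t}\ \ge\ \mathbb P_{\mathbf p}[d_lT_l>t]\ \ge\ \mathbb P_{\mathbf p}[\hat l\ne l]-\mathbb P_{\mathbf p}[S]\ \ge\ \tfrac12-\big(\tfrac12-\gamma_0\big)=\gamma_0. \tag{10}
$$

### Step 3: Deducing the Sample Complexity Bound

At most one arm is output with probability greater than $\frac12$, and such an arm lies in $\mathcal M(\mathbf p,\varepsilon)$ because $\delta<\frac12$. Every other arm satisfies $\mathbb E_{\mathbf p}[T_l]\ge\gamma_0t/d_l$ by (10). Summing over these arms, and using $\varepsilon+\Delta_l<2\varepsilon$ on $\mathcal M(\mathbf p,\varepsilon)$, proves (3).

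To obtain (4), it remains to check that $7(\xi+1)t\ge2\Lambda$, where $\Lambda=\log\frac1\theta=t+\log2$. Equation (6) gives $7\gamma_0\xi>3/\Lambda$. Since $t>\gamma_0$ and $t>\Lambda-1$,

$$
7\xi t+7t>\frac3\Lambda+7(\Lambda-1)>2\Lambda, \tag{11}
$$

where the last inequality holds because $5\Lambda+3/\Lambda\ge2\sqrt{15}>7$. □

## 4. Conclusion

The lower bound of [4] follows, with a better constant, from a second-moment computation for a fixed number of coin flips. The argument also controls the distribution of the pull counts: by (10), every arm except possibly one is pulled more than $d_l^{-1}\log\frac1{2\theta}$ times with probability at least $\gamma_0$.

## Appendix A. Differences in Analysis Techniques

All three proofs use the same alternative instances and the same summation over arms. They differ in how they bound $\mathbb E_{\mathbf p}[T_l]$.

- **The gap-based proof** [4] bounds the likelihood ratio pointwise, with separate cases according to the size of $(\varepsilon+\Delta_l)/p_l$ and the sign of the empirical deviation. It then controls that deviation by Kolmogorov's maximal inequality. In (8), the squared likelihood ratio is averaged exactly, so neither step arises.

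- **The divergence-based proof** [2,3], when written out, has four parts:
  1. The divergence between the laws of the stopped histories is shown to equal $\mathbb E_{\mathbf p}[T_l]\,\mathrm{KL}(p_l,q)$, using Wald's identity or the chain rule extended to an unbounded stopping time.
  2. The data processing inequality for KL divergence gives (2).
  3. For $E=\{\hat l\neq l\}$, monotonicity of the binary divergence bounds the right side of (2) below by $\mathrm{KL}(\frac12,\delta)\ge\frac12\log\frac1{4\delta}$.
  4. The inequality $\mathrm{KL}(p_l,q)\le d_l$ converts the divergence into a gap.

  A comparison of constants such as (11) is then still needed to reach (4).

- **The present proof** replaces these four parts by (8) and (10). Adaptivity and random stopping are handled by the single observation that $S$ ignores all but $n$ rewards of arm $l$. The gap enters through the identity (7), with no intermediate divergence to estimate.

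The divergence-based approach does prove more than Theorem 1. It gives a larger constant than (3), and it can retain $\mathrm{KL}(p_l,q)$, which may be much smaller than $d_l$ when $q$ is close to one. We do not claim to recover that stronger bound.
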